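# High-Dimensional Average-Linkage with the Optimal Hashing Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\gamma$-approximate Average-Linkage, in which every merge must join two clusters whose average distance is within a factor $\gamma$ of the current minimum. For $n$ points in $d$-dimensional Euclidean space, Abboud, Cohen-Addad and Houdrouge gave an algorithm with running time $\widetilde O(nd)+n^{1+O(1/\gamma)}$. The first merge is an approximate closest pair, which optimal data-dependent hashing finds in time $n^{1+1/(2\gamma^2-1)+o(1)}$. Can the whole hierarchy be computed that fast?

We show that it can. For all fixed $\gamma>1$ and $\delta>0$, we compute a $\gamma$-approximation of Average-Linkage in time $\widetilde O(nd)+O(n^{1+1/(2\gamma^2-1)+\delta})$, with no dependence on the aspect ratio. This is a polynomial improvement over earlier bounds for every $\gamma>1$. The main step is a reduction to a static matching problem on points that preserves the norm, the exponent and, up to $1+\varepsilon$, the approximation factor. The results extend to $\ell_p$ for $1\le p\le 2$.

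## 1 Introduction

Average-Linkage is one of the standard procedures for hierarchical clustering. It starts from $n$ singleton clusters and repeatedly merges the two clusters $A,B$ that minimize
$$\operatorname{avg}(A,B)=\frac1{|A||B|}\sum_{a\in A}\sum_{b\in B}\|a-b\|.$$
Its first merge solves the closest pair problem, so an exact subquadratic algorithm is not expected in high dimensions. Abboud, Cohen-Addad and Houdrouge [1] therefore relaxed the rule. A sequence of $n-1$ merges is a *$\gamma$-approximation of Average-Linkage* if each merged pair has average distance at most $\gamma$ times the minimum over all pairs of clusters present at that moment.

They reduced this task to $\gamma$-approximate nearest neighbor (ANN) search in $\ell_1$. The $\ell_1$ norm arises even for Euclidean inputs, because an average distance is a sum of distances. This is expensive: the optimal hashing exponent is $1/(2\gamma-1)$ in $\ell_1$, but $1/(2\gamma^2-1)$ in $\ell_2$ [5, 6].

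One can stay in $\ell_2$ by giving up accuracy. Lavastida, Lu, Moseley and Wang [13] map each cluster to one Euclidean point, distorting average distances by a constant $D>1$. With optimal hashing, this leads to the exponent $1/(2(\gamma/D)^2-1)$ for $\gamma>D$. That has the right order $1/\gamma^2$, but exceeds the Euclidean hashing exponent by a factor of more than $D^2$.

Along either route, the hierarchy costs polynomially more than its first merge. Is one of these two losses necessary?

### 1.1 Our Contribution

We show that neither is.

**Theorem 1.1.** *Fix $p\in[1,2]$, $\gamma>1$ and $\delta>0$. Given $n$ points in $\ell_p^d$, a $\gamma$-approximation of Average-Linkage can be computed with probability at least $1-1/n$ in time*
$$\widetilde O(nd)+O\big(n^{1+\frac1{2\gamma^p-1}+\delta}\big),$$
*regardless of the aspect ratio of the points.*

For Euclidean inputs, compare this with the reduction of [1] instantiated with the optimal $\ell_1$ exponent. Up to the factor $n^\delta$, the time drops from $n^{4/3}$ to $n^{8/7}$ for $\gamma=2$, and from $n^{6/5}$ to $n^{18/17}$ for $\gamma=3$. The bound of [1] also depends on the aspect ratio. Its authors announced that they could remove this dependence at the price of a $\gamma^2$-approximation. We remove it with no loss.

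Theorem 1.1 comes from a reduction to the following static problem. We are given two lists of points $X,Y$ and a radius $r>0$. A *$\gamma$-matching* is a set of disjoint pairs from $X\times Y$, each at distance at most $\gamma r$, such that every unmatched $x\in X$ is at distance more than $r$ from every unmatched $y\in Y$.

**Theorem 1.2.** *Let $p\in[1,2]$, $\gamma\ge1$ and $0<\varepsilon\le1/2$. Suppose that, for every $m\le n$, a $\gamma$-matching of $m$ points in $\ell_p^{O(d/\varepsilon^6)}$ can be computed with probability at least $1/2$ in time $mT$, where $T\ge d$. Then a $\gamma(1+\varepsilon)$-approximation of Average-Linkage on $n$ points in $\ell_p^d$ can be computed with probability at least $1-1/n$ in time*
$$n\cdot T\cdot 2^{O(\varepsilon^{-6}\log(1/\varepsilon))}\cdot(\gamma\log(nd))^{O(1)}.$$

A dynamic $\gamma$-ANN structure that stays correct under adaptive updates yields a $\gamma$-matching in $O(m)$ operations. Insert $Y$, query each $x$, and match and delete the answer if it lies within $\gamma r$. So for constant $\varepsilon$ and $\gamma$, Theorem 1.2 strengthens [1, Theorem 1.2] in three ways: it uses the norm of the input, it needs only a static subroutine, and it is free of the aspect ratio.

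The key idea concerns the sum in the definition of $\operatorname{avg}$. For any positive weights $\lambda_t$ summing to one, $(\sum_t z_t)^2\le\sum_t z_t^2/\lambda_t$, with equality when $\lambda$ is proportional to $z$. If the $z_t$ are Euclidean distances, the right side is a single squared Euclidean distance. A wrong choice of $\lambda$ only overestimates, so we can safely try all weights from a grid.

The grid is exponential in the number of terms, which rules out the polylogarithmic samples used in [1]. Instead we represent each cluster by a *constant* number of points and one additive offset, in a way that is accurate against all other clusters simultaneously. We then schedule the merges by cluster size, so that each distance scale takes polylogarithmically many matching computations. Finally, we give a self-contained matching algorithm with the exponent of [5].

### 1.2 Related Works

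The closest works are [1] and [13]. Moseley, Vassilvitskii and Wang [14] use ANN queries for Average-Linkage in general metrics. Kaplan and Tenenbaum [12] hash for the average distance between a query set and a point. Bateni et al. [7] approximate centroid linkage in time $n^{1+O(1/\gamma^2)}d^2$. They also observed that the ANN updates in [1] are adaptive, and supplied a structure that repairs this. The issue does not arise here, since each static call uses fresh randomness. Batched merging is used for parallel algorithms in low dimensions in [8]. Reductions to offline proximity problems are known for Earth Mover's Distance [9] and for spanners [4], with losses in the exponent or the approximation.

Several of our tools are borrowed.

- Geometric merge values, concatenated samples with offsets, and reusing a sample until its cluster has grown all come from [1]; see also [10].
- Identity (2) below is the energy distance identity [18], and we combine it with Maurey's sampling argument. Dimension-free coresets for sums of Euclidean distances appear in [17].
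- The weighted inequality above underlies iteratively reweighted least squares.
- Locating the relevant scales by a coarse random projection is standard; see [11].
- Section 3 adapts the strategy of Andoni and Razenshteyn [5] to matching, using spherical hashing [3] and random Fourier features [15]. The exponent $1/(2\gamma^p-1)$ for searching among points is not new.

### 1.3 On the Tightness of our Bounds

Any improvement of the exponent in Theorem 1.1 would beat optimal hashing for $\gamma$-approximate closest pair. We know of no such algorithm for large $\gamma$. For $\gamma$ close to $1$, algebraic closest pair algorithms do beat hashing [19, 2], and we claim no optimality in that range. By Theorem 1.2, any better exponent for $\gamma$-matching carries over to Average-Linkage.

Theorem 1.2 also has a partial converse. Define a *monochromatic* $\gamma$-matching in the same way as above, with pairs of distinct points taken from a single set.

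**Proposition 1.3.** *For $0<\varepsilon\le1$, a monochromatic $\gamma(1+\varepsilon)$-matching of $n$ points can be computed with probability at least $1-1/n$ from $O(\varepsilon^{-1}\log^2n)$ runs of $\gamma$-approximate Average-Linkage on subsets of the points, plus $\widetilde O(nd/\varepsilon)$ time.*

Thus Average-Linkage lies between the monochromatic and bichromatic versions of one static problem. We do not know whether the two versions have the same exponent.

We do not treat Ward's method. Its merge cost is a squared distance, so the reduction of [1] to Euclidean $\sqrt\gamma$-ANN already uses the norm and accuracy of its first merge. Our hidden factors are large, and we make no claim of a practical speed-up.

## 2 Approximating Average-Linkage by Matchings

### 2.1 Preliminaries

The input is a set $P$ of $n$ distinct points in $\ell_p^d$. We use a real RAM with unit-cost elementary functions, rounding and random sampling. The notation $\widetilde O$ hides powers of $\log(nd)$. We assume that $1/\varepsilon\ge50$ is an integer, prove the factor $\gamma(1+23\varepsilon)$, and rescale $\varepsilon$ at the end. The proofs of all lemmas are in the appendix.

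We define $\operatorname{avg}$ for arbitrary nonempty multisets. Averaging the triangle inequality gives $\operatorname{avg}(A,C)\le\operatorname{avg}(A,B)+\operatorname{avg}(B,C)$. For disjoint $A$ and $B$, the value $\operatorname{avg}(A\cup B,C)$ is the size-weighted mean of $\operatorname{avg}(A,C)$ and $\operatorname{avg}(B,C)$. Hence no merge decreases the minimum average distance between clusters, and
$$|\operatorname{avg}(A\cup B,C)-\operatorname{avg}(A,C)|\le\frac{|B|}{|A|+|B|}\operatorname{avg}(A,B).\tag{1}$$

**Lemma 2.1.** *A cluster built by merges of average distance at most $M$ has diameter at most $2M\ln n$.*

The following classical fact is used only in the analysis.

**Fact 1** (Schoenberg [16]). *For $1\le p\le2$ there is a map $\varphi$ from $\mathbb R^d$ to a Hilbert space such that $\|\varphi(x)-\varphi(y)\|_2^2=\|x-y\|_p$ for all $x,y$.*

Let $\varphi(A)$ be the mean of $\varphi$ over $A$. Let $v(A)=\frac12\operatorname{avg}(A,A)$, which is the mean of $\|\varphi(a)-\varphi(A)\|_2^2$ over $a\in A$. Expanding squares gives
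$$\operatorname{avg}(A,B)=\|\varphi(A)-\varphi(B)\|_2^2+v(A)+v(B).\tag{2}$$

### 2.2 Matching Clusters

Fix a radius $R>0$ and put $k=40/\varepsilon^3$. A cluster $A$ is *wide* if $v(A)>R$. By (2), a wide cluster is at average distance more than $R$ from every cluster. A *sketch* of $A$ consists of a multiset $S_A$ of $k$ points and a number $w_A\ge0$ such that
$$\|\varphi(S_A)-\varphi(A)\|_2\le\varepsilon\sqrt R\qquad\text{and}\qquad|v(S_A)+w_A-v(A)|\le\varepsilon R.$$

**Lemma 2.2.** *Let $A$ be a cluster of diameter at most $\Lambda R$, stored as an array. In time $d\cdot\operatorname{poly}(\Lambda,1/\varepsilon,\log(1/\chi))$ we can, with probability at least $1-\chi$, either correctly report that $A$ is wide or compute a sketch of $A$.*

For two sketched clusters, define $\widehat{\operatorname{avg}}(A,B)=\operatorname{avg}(S_A,S_B)+w_A+w_B$.

**Lemma 2.3.** *$|\widehat{\operatorname{avg}}(A,B)-\operatorname{avg}(A,B)|\le2\varepsilon\operatorname{avg}(A,B)+5\varepsilon R$.*

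The next lemma turns this estimate into a single $\ell_p$ distance.

**Lemma 2.4.** *There is a family $\mathcal W$ of $2^{O(\varepsilon^{-6}\log(1/\varepsilon))}$ pairs $(f,g)$ of explicit maps from sketches to $\mathbb R^{k^2d+1}$ with the following properties, for all sketched $A,B$ and all $R'>0$.*

- *Every $(f,g)\in\mathcal W$ satisfies $\|f(A)-g(B)\|_p\ge\widehat{\operatorname{avg}}(A,B)$.*
- *If $\widehat{\operatorname{avg}}(A,B)\le R'$, then some $(f,g)\in\mathcal W$ satisfies $\|f(A)-g(B)\|_p\le(1+\varepsilon)R'$.*

**Match$(\mathcal A,\mathcal B)$.** The input is two lists of clusters, possibly with repetitions. Each cluster has been sketched or reported wide.

1. Set aside the entries reported wide.
2. For each $(f,g)\in\mathcal W$ in turn, apply $f$ to the unmatched entries of $\mathcal A$ and $g$ to those of $\mathcal B$. Compute a $\gamma$-matching of the images with radius $(1+9\varepsilon)R$, and add it to the output.

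**Lemma 2.5.** *Every pair returned by Match has average distance at most $(1+17\varepsilon)\gamma R$. If entries $A\in\mathcal A$ and $B\in\mathcal B$ are both unmatched, then $\operatorname{avg}(A,B)>R$.*

### 2.3 Processing One Merge Value

Given a *merge value* $r$, we want to merge until no two clusters are within average distance $r$. Repeatedly merging along a matching is too slow, since a large cluster might absorb small ones one round at a time. So we let a large cluster enter a matching in several copies, as long as its growth remains negligible.

Set $R=(1+2\varepsilon)r$, $\zeta=\varepsilon/(4\gamma)$ and $s_i=(1+\zeta)^i$. A cluster $C$ has *class* $i$ if $s_i\le|C|<s_{i+1}$.

**Sweep$(r)$.** The input is a family of clusters. For $i=0,1,\dots,\lfloor\log_{1+\zeta}n\rfloor$, perform the following *stage*.

1. Apply Lemma 2.2, with $\Lambda=4\gamma\ln n$, to every cluster of class at most $i$.
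2. Number the clusters of class $i$ in binary. For each bit position, run Match between those not yet merged with bit $0$ and those not yet merged with bit $1$, and merge the matched pairs.
3. Call the remaining clusters of class $i$ *hosts*. For a host $H$, let $H^\circ$ be its point set at this moment. A host keeps its name as it grows.
4. For $j=0,\dots,i-1$:
   - (a) Call the clusters of class $j$ *guests*. Declare each host $H$ that still has class $i$ *open*, with capacity $c_H=\lceil(s_{i+1}-|H|)/s_j\rceil$.
   - (b) For $t=0,1,\dots$, while some host is open:
     - i. List $\min(2^t,c_H)$ copies of $H^\circ$ for each open host $H$. Run Match between this list and the remaining guests.
     - ii. Merge each matched guest into its host $H$, decreasing $c_H$ by one.
     - iii. Close $H$ if $c_H=0$ or if one of its copies was unmatched.

**Lemma 2.6.** *Suppose Sweep$(r)$ receives $m$ clusters, all built by merges of average distance at most $2\gamma r$, and all its subroutine calls succeed. Then:*

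- *Each of its merges has average distance at most $(1+21\varepsilon)\gamma r$.*
- *At the end, any two of the clusters have average distance more than $r$.*
- *It applies Lemma 2.2 $O(m\zeta^{-1}\log n)$ times. It calls Match $O(\zeta^{-2}\log^3n)$ times, each time on at most $m$ entries.*

### 2.4 The Main Algorithm

To avoid a dependence on the aspect ratio, we skip the clusters that are isolated at the current scale. Draw $\theta$ uniformly from $[-1/d,1/d]^d$ and sort $P$ by $\pi(x)=\langle\theta,x\rangle$. A *gap* is the difference between two consecutive values of $\pi$. Cutting the sorted list at all gaps larger than $r$ gives the *$r$-blocks*. Every cluster will lie inside one block. A block is *busy* if it contains at least two clusters.

1. Start with singleton clusters, and let $r$ be the smallest gap.
2. Repeat the following *step*:
   - (a) Run Sweep$(r)$ separately on the clusters of each busy $r$-block. Stop if only one cluster is left.
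   - (b) If some $r$-block is still busy, set $r\leftarrow(1+\varepsilon)r$. Otherwise set $r\leftarrow\max\{(1+\varepsilon)r,\,r^*\}$, where $r^*$ is the smallest gap larger than $r$.

**Invariant 2.7.** *When the step with value $r$ begins, all pairs of clusters have average distance at least $r/(1+\varepsilon)$. When it ends, all pairs have average distance more than $r$.*

Appendix A.3 proves the invariant and bounds the running time, which gives Theorem 1.2.

## 3 Computing a $\gamma$-Matching

**Theorem 3.1.** *Fix $p\in[1,2]$, $\gamma>1$ and $\sigma>1/(2\gamma^p-1)$. A $\gamma$-matching of $m\ge2$ points in $\ell_p^d$ can be computed with probability at least $1/2$ in time $O(md\log m)+m^{1+\sigma}\log^{O(1)}m$.*

We prove this directly instead of invoking [5], because matching deletes points adaptively.

### 3.1 Preliminaries

Let $\kappa(c)=(1-c)/(1+c)$. Since $\kappa(0)=1$ and $\kappa(1-\gamma^{-p})=1/(2\gamma^p-1)$, we can fix $0<c_0<c_1<1-\gamma^{-p}$ with $\kappa(c_1)<\sigma\kappa(c_0)$. Two points *collide* under a partial function if it gives both the same defined value.

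**Lemma 3.2.** *There is a constant $q\in(0,1)$ such that, in every dimension, some random partial function $h$ on the unit sphere has the following properties.*

- *It has $O(1)$ values, and it can be sampled and evaluated in time linear in the dimension.*
- *If $\langle x,y\rangle\le c_0$, then $x$ and $y$ collide with probability at most $q/3$.*
- *If $\langle x,y\rangle\ge c_1$, then $x$ and $y$ collide with probability at least $q^\sigma$.*

Scale the radius to $1$. As $\nu\to0$, the ratio $(1-e^{-\nu})/(1-e^{-\nu\gamma^p})$ tends to $\gamma^{-p}<1-c_1$. So we can fix $\nu>0$, and then $\eta>0$, such that $\alpha=e^{-\nu}-\eta$ and $\beta=e^{-\nu\gamma^p}+3\eta$ satisfy
$$\alpha>\beta,\qquad\frac{1-\alpha}{1-\beta}\le1-c_1,\qquad\eta\le c_0(\alpha-\beta)^2.\tag{3}$$

Draw $\omega_1,\dots,\omega_N\in\mathbb R^d$ with independent symmetric $p$-stable coordinates, scaled so that $\mathbb E\cos\langle\omega_i,z\rangle=e^{-\nu\|z\|_p^p}$. Map each point $x$ to the unit vector
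$$\psi(x)=N^{-1/2}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i\le N}.$$
Then $\langle\psi(x),\psi(y)\rangle$ is the mean of the numbers $\cos\langle\omega_i,x-y\rangle$. For $N=O(\log m)$, Hoeffding's inequality shows that with probability $9/10$ this mean is within $\eta$ of $e^{-\nu\|x-y\|_p^p}$ for all pairs.

From now on we identify $x$ with $\psi(x)$. A pair is *near* if $\langle x,y\rangle\ge\alpha$, and *far* if $\langle x,y\rangle\le\beta-2\eta$. Pairs at original distance at most $1$ are near, and pairs at original distance more than $\gamma$ are far. It therefore suffices to match only pairs that are not far, and to match an endpoint of every near pair.

### 3.2 The Algorithm

Let $\tau=q/5$ and $L=\lceil\log_{1/q}m\rceil$, and let $b$ be a sufficiently large multiple of $\lceil\log m\rceil$. Partition $[-1,1]$ into $O(1)$ intervals, called *cells*, of length at most $\eta^3/2$.

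The algorithm grows a single matching. It builds $\lceil(m/q)^\sigma\ln(10m^2)\rceil$ trees, one after another, with fresh randomness. A node holds two lists $X,Y$, a *level* $\ell$, and a set $E$ of orthonormal vectors. At a node, write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the projection of $x$ onto the span of $E$. Each root holds the input lists, with $\ell=0$ and $E=\emptyset$.

Nodes are processed one at a time, and new children wait in a queue. We first remove the already matched points from the node. If $\ell=L$, we scan $X\times Y$ and match every non-far pair whose endpoints are still unmatched. If $\ell<L$, we do the following, stopping as soon as $X$ or $Y$ is empty.

1. Sample $b$ uniform pairs from $X\times Y$. If one of them is not far, match it, remove its endpoints, and go to 1.
2. For $x\in X$ let $Y_x=\{y\in Y:|\langle x^\perp,y^\perp\rangle|>\eta\}$, and call $x$ *heavy* if $|Y_x|\ge\tau|Y|$. Sample $b$ uniform points of $X$. If one of them, $x$, is heavy:
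   - (a) Let $e=x^\perp/\|x^\perp\|_2$. Partition each of $X$ and $Y_x$ according to the cell containing $\langle\cdot,e\rangle$.
   - (b) For each nonempty part of $X$ and each nonempty part of $Y_x$, create a *projection child* with these two lists, level $\ell$, and the set $E\cup\{e\}$.
   - (c) Remove $Y_x$ from $Y$ and go to 1.
3. Discard the points $z$ with $\|z^\perp\|_2<\alpha-\beta$. Draw a fresh $h$ from Lemma 3.2 and group the remaining points by $h(z^\perp/\|z^\perp\|_2)$. For each value taken on both sides, create a *hash child* with the points of that value, level $\ell+1$, and the same set $E$.

Appendix A.4 analyzes this algorithm and then deduces Theorem 1.1.

## A Deferred Proofs

### A.1 Proofs for matching clusters

*Proof of Lemma 2.1.* Fix a point $x$ of the cluster $A$. Suppose the current cluster $A'$ of $x$ merges with $B$. By (1), the average distance from $x$ to its own cluster grows by at most
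$$M\frac{|B|}{|A'|+|B|}\le M\ln\frac{|A'|+|B|}{|A'|}.$$
These terms telescope, so $\operatorname{avg}(\{x\},A)\le M\ln n$. For $x,y\in A$ we get $\|x-y\|_p\le\operatorname{avg}(\{x\},A)+\operatorname{avg}(A,\{y\})\le2M\ln n$. $\square$

*Proof of Lemma 2.2.* All distances within $A$ lie in $[0,\Lambda R]$. By Hoeffding's inequality, the average distance between two multisets supported on $A$ can be estimated to within $\varepsilon^2R/8$ from $\operatorname{poly}(\Lambda,1/\varepsilon,\log(1/\chi))$ random pairs. We take enough pairs that all estimates below are this accurate with probability $1-\chi/2$.

Compute an estimate $\tilde v$ of $v(A)$. If $\tilde v>3R/2$, then $A$ is wide, and we report this. Otherwise $v(A)\le2R$.

Let $S$ consist of $k$ independent uniform points of $A$, and put $e(S)=\|\varphi(S)-\varphi(A)\|_2^2$. Then $\mathbb E\,e(S)=v(A)/k$ and $\mathbb E\,v(S)=(1-1/k)v(A)$. By Markov's inequality,
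$$\Pr\Big[e(S)>\frac{\varepsilon^2R}2\Big]\le\frac4{k\varepsilon^2}=\frac\varepsilon{10},\qquad\Pr\Big[v(S)>v(A)+\frac{\varepsilon R}2\Big]\le\frac4{4+\varepsilon}\le1-\frac\varepsilon5.$$
Call $S$ *good* if neither event occurs. This has probability at least $\varepsilon/10$.

We test a sample as follows. By (2), $e(S)=\operatorname{avg}(S,A)-v(S)-v(A)$. Computing $v(S)$ exactly and estimating $\operatorname{avg}(S,A)$ gives a number $\tilde e$ with $|\tilde e-e(S)|\le\varepsilon^2R/4$. Accept $S$ if
$$\tilde e\le\tfrac34\varepsilon^2R\qquad\text{and}\qquad v(S)\le\tilde v+\tfrac34\varepsilon R.$$
Every good sample is accepted. So $O(\varepsilon^{-1}\log(2/\chi))$ trials produce an accepted sample, except with probability $\chi/2$.

For an accepted $S$, put $w=\max\{0,\tilde v-v(S)\}$. Then $e(S)\le\varepsilon^2R$. Also $v(S)+w$ lies in $[\tilde v,\tilde v+\frac34\varepsilon R]$, and so is within $\varepsilon R$ of $v(A)$. Thus $(S,w)$ is a sketch. $\square$

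*Proof of Lemma 2.3.* Let $u=\|\varphi(A)-\varphi(B)\|_2$ and $u'=\|\varphi(S_A)-\varphi(S_B)\|_2$. Then $|u-u'|\le2\varepsilon\sqrt R$, so
$$|u'^2-u^2|\le4\varepsilon u\sqrt R+4\varepsilon^2R\le2\varepsilon u^2+3\varepsilon R.$$
Apply (2) to $(A,B)$ and to $(S_A,S_B)$. This gives $|\widehat{\operatorname{avg}}(A,B)-\operatorname{avg}(A,B)|\le|u'^2-u^2|+2\varepsilon R$. Finally, $u^2\le\operatorname{avg}(A,B)$ by (2). $\square$

*Proof of Lemma 2.4.* Use the index set $\{0\}\cup[k]^2$, of size $J=k^2+1$, and let $Q=J+J/\varepsilon$. Consider all probability vectors $\lambda$ on this set whose entries are positive multiples of $1/Q$. Their number is $\binom{Q-1}{J-1}=2^{O(J\log(1/\varepsilon))}$.

Write $S_A=(a_1,\dots,a_k)$ and $S_B=(b_1,\dots,b_k)$. Each $\lambda$ defines one pair of maps:
$$f(A)=\Big(\lambda_0^{1/p-1}w_A,\ \big(\lambda_{ij}^{1/p-1}a_i/k^2\big)_{i,j}\Big),\qquad g(B)=\Big(-\lambda_0^{1/p-1}w_B,\ \big(\lambda_{ij}^{1/p-1}b_j/k^2\big)_{i,j}\Big).$$
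Put $z_0=w_A+w_B$ and $z_{ij}=\|a_i-b_j\|_p/k^2$. These numbers are nonnegative and sum to $\widehat{\operatorname{avg}}(A,B)$. Moreover,
$$\|f(A)-g(B)\|_p^p=\sum_t\lambda_t\,(z_t/\lambda_t)^p.$$
By Jensen's inequality this is at least $(\sum_tz_t)^p$, which proves the first property.

Now suppose $\sum_tz_t\le R'$. The positive integers $h_t=\lfloor Jz_t/(\varepsilon R')\rfloor+1$ sum to at most $Q$. Increase one of them until they sum to $Q$, and take $\lambda_t=h_t/Q$. Then $z_t/\lambda_t\le Q\varepsilon R'/J=(1+\varepsilon)R'$ for every $t$, which proves the second property. $\square$

*Proof of Lemma 2.5.* By Lemma 2.4, a matched pair has $\widehat{\operatorname{avg}}(A,B)\le(1+9\varepsilon)\gamma R$. Lemma 2.3 then gives
$$\operatorname{avg}(A,B)\le\frac{1+14\varepsilon}{1-2\varepsilon}\gamma R\le(1+17\varepsilon)\gamma R.$$

Conversely, suppose $\operatorname{avg}(A,B)\le R$. Then neither cluster is wide, and $\widehat{\operatorname{avg}}(A,B)\le(1+7\varepsilon)R$ by Lemma 2.3. Some $(f,g)\in\mathcal W$ therefore places the two entries within distance $(1+\varepsilon)(1+7\varepsilon)R\le(1+9\varepsilon)R$. After that iteration, at least one of them is matched. $\square$

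### A.2 Proof for one merge value

*Proof of Lemma 2.6.* We show below that each merge has average distance at most $(1+21\varepsilon)\gamma r\le2\gamma r$. So, by induction on the stages and Lemma 2.1, the diameter bound used in line 1 always holds.

**Merge costs.** Consider stage $i$. Every pair returned by Match has average distance at most $(1+17\varepsilon)\gamma R\le(1+20\varepsilon)\gamma r$. This covers the merges of line 2.

We claim that
$$|H|-|H^\circ|\le2\zeta|H^\circ|\tag{4}$$
whenever a host $H$ has class $i$ or is about to absorb a guest. In the first case, $|H|-|H^\circ|<s_{i+1}-s_i=\zeta s_i\le\zeta|H^\circ|$. In the second case, let $h\ge|H^\circ|$ be the size of $H$ when it was opened for the current $j$. Since then it has absorbed fewer than $(s_{i+1}-h)/s_j$ guests, each of size less than $2s_j$. Hence
$$|H|\le h+2(s_{i+1}-h)\le|H^\circ|+2(s_{i+1}-|H^\circ|)\le|H^\circ|+2\zeta s_i,$$
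which proves (4).

Each absorbed guest is within average distance $2\gamma r$ of $H^\circ$, and so is their union. Whenever (4) holds, (1) therefore gives
$$|\operatorname{avg}(H,C)-\operatorname{avg}(H^\circ,C)|\le2\zeta\cdot2\gamma r=\varepsilon r\qquad\text{for every }C.\tag{5}$$
Thus absorbing a guest costs at most $(1+20\varepsilon)\gamma r+\varepsilon r\le(1+21\varepsilon)\gamma r$.

**Separation.** We show by induction that after stage $i$, any two clusters of class at most $i$ have average distance more than $r$. A cluster created in line 2 has size at least $2s_i\ge s_{i+1}$. So each cluster of class at most $i$ is either a host or an untouched cluster of smaller class. There are three cases.

- *Two clusters of class less than $i$.* The inductive hypothesis applies.
- *Two hosts $H_1,H_2$ of class $i$.* Their numbers differ in some bit, and both were unmatched in the corresponding call. So $\operatorname{avg}(H_1^\circ,H_2^\circ)>R$. Applying (5) twice gives $\operatorname{avg}(H_1,H_2)>R-2\varepsilon r=r$.
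- *A host $H$ of class $i$ and a cluster $G$ of class $j<i$.* Had $H$ used up its capacity for $j$, its size would be at least $s_{i+1}$. So it was closed because a copy was unmatched. In that call $G$ was also unmatched. Hence $\operatorname{avg}(H^\circ,G)>R$, and (5) gives $\operatorname{avg}(H,G)>r$.

After the last stage, the claim covers all clusters.

**Number of calls.** A host that is open in round $t$ has absorbed $2^t-1$ guests of the current class. Thus $t\le\log_2m$, and the host has no more copies than the number of input clusters it contains. So each call has at most $m$ entries. There are $O(\zeta^{-1}\log n)$ values of each of $i$ and $j$, which gives the stated counts. $\square$

### A.3 Correctness and running time of the reduction

*Proof of Theorem 1.2.* For every $z$ we have $|\langle\theta,z\rangle|\le\|z\|_\infty\le\|z\|_p$. For $z\ne0$, condition on all coordinates of $\theta$ except one where $|z_i|$ is largest. This shows that $\Pr[|\langle\theta,z\rangle|\le n^{-4}\|z\|_\infty/d]\le n^{-4}$. Since $\|z\|_p\le d\|z\|_\infty$, with probability at least $1-1/(2n^2)$ all $x,y\in P$ satisfy
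$$|\pi(x)-\pi(y)|\le\|x-y\|_p\le n^4d^2\,|\pi(x)-\pi(y)|.\tag{6}$$
Assume (6), and assume for now that all subroutine calls succeed.

**Correctness.** Since $r$ increases, the hypothesis of Lemma 2.6 holds at every step. Blocks only become coarser and merges happen within blocks, so every cluster lies in one block. By (6), clusters in different $r$-blocks have average distance at least $r^*>r$. Together with Lemma 2.6, this proves the second part of Invariant 2.7.

The first part holds initially by (6). If the next value is $(1+\varepsilon)r$, it follows from the second part. If the next value is $r^*$, then no $r$-block is busy, so all average distances are at least $r^*$.

The minimum average distance never decreases, so it is at least $r/(1+\varepsilon)$ throughout the step. Every merge is therefore within a factor $(1+21\varepsilon)(1+\varepsilon)\gamma\le(1+23\varepsilon)\gamma$ of the current minimum.

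**Running time.** Let $m_t$ be the number of clusters in busy blocks at the start of step $t$. The rule for updating $r$ ensures that $m_t\ge2$. Let $I=\lceil\log_{1+\varepsilon}(n^5d^2)\rceil$.

Take two clusters in the same block at the start of step $t$, which has value $r$. By (6), their average distance is at most $n^5d^2r$. Step $t+I$, if it occurs, has value at least $n^5d^2r$. By Invariant 2.7, one of the two clusters takes part in a merge during steps $t,\dots,t+I$.

So in each busy block, all clusters but at most one are merged during these steps. That makes at least $m_t/2$ clusters. The dendrogram has fewer than $2n$ clusters. Each is merged once, and so is counted for at most $I+1$ values of $t$. Hence
$$\sum_tm_t\le4n(I+1)=O(\varepsilon^{-1}n\log(nd)).\tag{7}$$

We store clusters as arrays and append the smaller to the larger, at total cost $O(n\log n)$. We maintain the blocks, their lists of clusters, and the list of busy blocks by going through the gaps in sorted order. The projection and this bookkeeping take time $\widetilde O(nd+\sum_tm_t)$.

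To amplify the matching algorithm, run it repeatedly on the unmatched points, keeping only disjoint pairs whose distance we have verified. One successful run suffices, so $O(\log(1/\chi))$ runs fail with probability at most $\chi$.

By Lemma 2.6 and (7), the number of sketches and the total size of all matching instances are at most $n|\mathcal W|(\gamma\varepsilon^{-1}\log(nd))^{O(1)}$. Choose $1/\chi$ to be $4n$ times this bound. Each call uses fresh randomness, so the probability that some call is the first to fail is at most $1/(2n)$. Adding up the costs of the calls gives the claimed time bound, and we abort if that bound is exceeded. $\square$

### A.4 Proofs for the matching algorithm

*Proof of Lemma 3.2.* Let $F(u)$ be the probability that a standard Gaussian is at least $u$. Let $G(c,u)$ be the probability that two standard Gaussians with correlation $c$ are both at least $u$. By Slepian's inequality, $G$ is nondecreasing in $c$. For fixed $c\in(0,1)$ and $u\to\infty$,
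$$F(u)=e^{-u^2/2+o(u^2)},\qquad G(c,u)=e^{-u^2/(1+c)+o(u^2)}.$$
The upper bound on $G$ follows by considering the sum of the two variables. The lower bound follows by integrating their density over $[u,u+1]^2$.

Draw $M=\lceil1/F(u)\rceil$ standard Gaussian vectors $g_i$. Let $h(x)$ be the first $i$ with $\langle g_i,x\rangle\ge u$, if there is one. Let $\langle x,y\rangle=c$, and let $U\in[F(u),2F(u)]$ be the probability that one $g_i$ accepts $x$ or $y$. The collision probability is
$$\frac{G(c,u)}U\big(1-(1-U)^M\big),$$
which lies between $G(c,u)/(4F(u))$ and $G(c,u)/F(u)$.

Put $q=3G(c_0,u)/F(u)$. For fixed $c\in(0,1)$, both bounds are $e^{-(\kappa(c)+o(1))u^2/2}$. Since $\kappa(c_1)<\sigma\kappa(c_0)$, a sufficiently large constant $u$ gives $q<1$ and $G(c_1,u)/(4F(u))\ge q^\sigma$. $\square$

*Proof of Theorem 3.1.* Computing $\psi$ takes time $O(md\log m)$. After that, all vectors have dimension $O(\log m)$. The algorithm never matches a far pair.

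**Size of a tree.** At every node, $|\langle y,e\rangle|>\eta$ for all $y\in Y$ and $e\in E$. Indeed, when $e$ is added, each $y\in Y_x$ has $|\langle y,e\rangle|=|\langle x^\perp,y^\perp\rangle|/\|x^\perp\|_2>\eta$. Since $y$ is a unit vector, $|E|\le K:=\lfloor\eta^{-2}\rfloor$. So a path from the root has at most $K$ projection edges and at most $L$ hash edges.

Each success of line 2 shrinks $Y$ by a factor $1-\tau$, so a node has $O(\log m)$ such successes. A point of a node therefore enters at most $b'=O(\log m)$ projection children and at most one hash child. Hence a point belongs to at most
$$\sum_{j\le K}(L+1)^{j+1}(b')^j=\log^{O(1)}m$$
nodes of a tree.

Each success of line 1 adds a pair to the matching. Apart from these successes, a node of level less than $L$ costs $(|X|+|Y|)\log^{O(1)}m$. So a tree takes time $m\log^{O(1)}m$, excluding the scans at level $L$.

**The two tests.** Say that line 1 *errs* if it finds nothing although fewer than half of the pairs are far. Say that line 2 errs if it finds nothing although more than a $\tau$ fraction of $X$ is heavy. Given the past, each execution errs with probability at most $(1-\tau)^b$. There are $m^{O(1)}$ executions in total, so with probability $9/10$ none errs.

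We analyze an idealized process in which an erring execution is repeated, at no cost, until it does not err. It coincides with the algorithm with probability at least $9/10$.

Call a pair *typical* if $|\langle x^\perp,y^\perp\rangle|\le\eta$. In the idealized process, whenever line 3 is reached, at least half of the pairs are far, and at most a $2\tau<1/2$ fraction are atypical. In particular, some pair is both far and typical.

**Cost of the scans.** Consider a typical pair whose points are not discarded in line 3. By (3), its normalized residuals have inner product at most $\eta/(\alpha-\beta)^2\le c_0$. So line 3 passes to its children an expected fraction at most $q/3+2\tau\le q$ of its pairs.

Let $Z_0\le m^2$ be the number of pairs at the root. For $\ell\ge1$, let $Z_\ell$ be the total number of pairs in the hash children of level $\ell$. A pair given to a projection child goes to exactly one such child and leaves the parent. So at most $Z_\ell$ pairs reach line 3 at level $\ell$, and $\mathbb EZ_{\ell+1}\le q\,\mathbb EZ_\ell$. Thus $\mathbb EZ_L\le q^Lm^2\le m$. The expected time over all trees is therefore $m^{1+\sigma}\log^{O(1)}m$.

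**Near pairs.** Suppose that a near pair $(x,y)$ reaches line 3 at some node. Let $(x',y')$ be a far and typical pair there. Then
$$\langle x'^\parallel,y'^\parallel\rangle=\langle x',y'\rangle-\langle x'^\perp,y'^\perp\rangle\le\beta-\eta.$$
For each $e\in E$, the numbers $\langle x,e\rangle$ and $\langle x',e\rangle$ lie in the same cell, and so do $\langle y,e\rangle$ and $\langle y',e\rangle$. Hence
$$s:=\langle x^\parallel,y^\parallel\rangle\le\beta-\eta+|E|\eta^3\le\beta.$$

It follows that $\langle x^\perp,y^\perp\rangle\ge\alpha-s\ge\alpha-\beta$. Both residuals have norm at most $1$, so both have norm at least $\alpha-\beta$, and neither point is discarded. By Cauchy–Schwarz,
$$\|x^\perp\|_2\|y^\perp\|_2\le1-\|x^\parallel\|_2\|y^\parallel\|_2\le1-s.$$
By (3), the normalized residuals therefore have inner product at least
$$\frac{\alpha-s}{1-s}=1-\frac{1-\alpha}{1-s}\ge1-\frac{1-\alpha}{1-\beta}\ge c_1.$$
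So, given the past, the pair enters a hash child with probability at least $q^\sigma$.

While both of its endpoints are unmatched, a near pair moves down the tree and can be lost only in line 3. It meets line 3 at most $L$ times. If it reaches level $L$, the scan matches one of its endpoints. So, given the earlier trees, each tree ends with an endpoint matched with probability at least $q^{\sigma L}\ge(q/m)^\sigma$. By the choice of the number of trees and a union bound, every near pair has a matched endpoint with probability at least $9/10$.

Finally, abort the algorithm at ten times the bound on the expected time. Four events can cause failure: an inaccurate embedding, an erring test, a missed near pair, and an abort. Each has probability at most $1/10$. $\square$

*Proof of Theorem 1.1.* Let $\rho=1/(2\gamma^p-1)$, which is less than $1$. We may assume $\sigma:=\rho+\delta/2<1$. Choose $\gamma'\in(1,\gamma)$ with $1/(2(\gamma')^p-1)<\sigma$, and a constant $\varepsilon\in(0,1/2]$ with $\gamma'(1+\varepsilon)\le\gamma$.

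By Theorem 3.1, the hypothesis of Theorem 1.2 holds for $\gamma'$ with $T=(d+n^\sigma)\log^{O(1)}n$. The total time is $(nd+n^{1+\sigma})\log^{O(1)}(nd)$. If $d\ge n$, this is $\widetilde O(nd)$. Otherwise its second term is $O(n^{1+\rho+\delta})$. $\square$

### A.5 Proof of the converse

*Proof of Proposition 1.3.* Let $a=1/(4(1+\ln n))$. In each round, compute a $\gamma$-approximate dendrogram of the unmatched points, and let $C_x$ be the cluster with which $\{x\}$ is merged. Independently with probability $a$, each point $x$ proposes to a uniform point of $C_x$. Add a proposal to the matching if its length is at most $\gamma(1+\varepsilon)r$ and it shares no endpoint with another proposal.

Let $x,y$ be unmatched points within distance $r$, where $\{x\}$ is merged no later than $\{y\}$. Both singletons are present just before that merge, so $\operatorname{avg}(\{x\},C_x)\le\gamma r$. By Markov's inequality, $x$ makes a short enough proposal with probability at least $a\varepsilon/2$.

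For any point $z$, the clusters $C_{x'}$ that contain $z$ are nested, and they are distinct for distinct $x'$. So the expected number of proposals to $z$ is at most $a\sum_{j\le n}1/j\le1/4$. Given that $x$ proposes to $z$, another proposal touches $x$ or $z$ with probability at most $a+1/2\le3/4$.

Hence $x$ is matched in this round with probability $\Omega(\varepsilon/\log n)$. After $O(\varepsilon^{-1}\log^2n)$ rounds, a union bound over all pairs completes the proof. $\square$
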